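# Keep the Best Bandit: Tight Bounds for Screening under Relaxed Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Beat-the-Mean algorithm of Yue and Joachims does more than find one near-optimal bandit among $K$ dueling bandits. It *screens*: with probability $1-\delta$, its final working set contains the best bandit and no bandit that loses to the best by more than $\varepsilon$. Its cost grows as $\gamma^6$, where $\gamma$ measures the violation of strong stochastic transitivity. We show that under their assumptions, for $K\ge12$, $\varepsilon\le1/8$ and $\delta\le1/100$, the optimal cost of screening is
$$\Theta\Big(\frac K{\varepsilon^2}\Big(\min\{\gamma^2,K\}\log\frac1\delta+\log K\Big)\Big).$$
We also give tight bounds when the triangle inequality is relaxed and when some poor bandits may remain. Dropping either assumption makes screening quadratic in $K$, although regret minimization needs neither. Finally, for algorithms that only compare each active bandit in turn with the mean bandit, the best exponent of $\gamma$ is 4 for screening (when $\gamma^4\le K$) and 2 for regret (when $\gamma^2\le K$).

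## 1. Introduction

Pairwise preference experiments are often the first stage of a longer evaluation. A search engine may interleave hundreds of retrieval functions to decide which ones deserve a live trial. This stage should not discard the best function, and it should not pass on one that users clearly dislike.

Beat-the-Mean (Yue & Joachims, 2011) comes with such a guarantee. Lemmas 6 and 7 of that paper state that the best bandit survives and that *every* survivor is within $\varepsilon$ of it. The analysis assumes a triangle inequality and transitivity up to a factor $\gamma$. It pays $\gamma^6$ in sample complexity and $\gamma^7$ in regret, and footnote 5 of the paper leaves open whether the dependence on $\gamma$ can be improved. Later work removed both assumptions from the regret bound (Saha & Gaillard, 2022), which suggests that they are artifacts of the analysis.

In this paper, we show that screening needs both assumptions, and we determine the cost of relaxing each. Our main result is a lower bound for all algorithms, together with an algorithm that matches it up to a universal constant. We then measure how much is lost by playing only against the mean bandit. Table 1 summarizes the dependence on $\gamma$.

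*Table 1.* Dependence on $\gamma$ under the assumptions of Yue & Joachims (2011), for $\gamma^4\le K$ and ignoring logarithms. Mean-bandit algorithms are defined in Section 5.

| | Beat-the-Mean bound | Best mean-bandit algorithm | Best algorithm |
|---|---|---|---|
| Screening | $\gamma^6$ | $\gamma^4$ (Theorem 3) | $\gamma^2$ (Theorems 1, 2) |
| Regret | $\gamma^7$ | $\gamma^2$ (Theorem 4) | $1$ (Saha & Gaillard, 2022) |

## 2. Related Work

With absolute rewards, it is classical to select a subset that retains the best population (Gupta, 1965) or excludes the inferior ones (Desu, 1970). Successive Elimination does both (Even-Dar et al., 2006). Mason et al. (2020) study the related problem of returning all good arms.

With comparisons, most PAC results concern a single output. Falahatgar et al. (2017a) state an $\mathcal O(\gamma^2K\varepsilon^{-2}\log(1/\delta))$ bound for Knockout when the assumptions hold for all triplets. For $\gamma=1$, the triangle inequality can be dropped (Falahatgar et al., 2017b). By Observation 1 below, a bandit within $\varepsilon/(2\gamma)$ of the best can serve as a reference for screening. This route gives $\gamma^4$ from Knockout, and $\gamma^2$, up to logarithms, from the regret bounds of Saha & Gaillard (2022). Our algorithm uses the latter route as one of its steps. We know of no earlier lower bound for screening that grows with $\gamma$.

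Maiti et al. (2024) and Saad et al. (2026) identify the best bandit exactly without transitivity, at a cost that is unbounded under near ties. The closest lower bounds are those of Saad et al. (2026) for exact identification and of Falahatgar et al. (2018) for maximum selection under weak transitivity. Like ours, they hide a few informative pairs. Deb et al. (2026) give a replicable version of Beat-the-Mean, whose regret bound carries $\gamma^8$.

We borrow several tools. Self-play follows the sparring reduction (Ailon et al., 2014; Saha & Gaillard, 2022), and pruning against a reference follows Falahatgar et al. (2017b). Our staged challenges and credits resemble those of Assadi & Wang (2020). Our argument for the $\log K$ term is in the spirit of the subset selection lower bound of Kalyanakrishnan et al. (2012).

## 3. The Learning Problem

There are $K$ bandits $\mathcal B=\{b_1,\dots,b_K\}$. A comparison of $b_i$ with $b_j$ is won by $b_i$ with probability $1/2+\epsilon_{i,j}$, independently of the past, where $\epsilon_{i,j}=\epsilon(b_i,b_j)=-\epsilon_{j,i}$. The indices follow a total order unknown to the algorithm, so $\epsilon_{i,j}>0$ for $i<j$. The **gap** of $b_k$ is $\Delta_k=\epsilon_{1,k}$, and $b_k$ is **bad** if $\Delta_k>\varepsilon$. Logarithms are natural unless a base is shown.

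**Screening Setting.** Let $m\ge1$ be an integer. An algorithm $(\varepsilon,\delta,m)$-**screens** if, on every instance, it returns a set $S$ such that
$$P\big(b_1\in S\text{ and }S\text{ has fewer than }m\text{ bad bandits}\big)\ge1-\delta .$$
The guarantee of Beat-the-Mean is the case $m=1$. We write $M=K/m$ and $L=\log(1/\delta)$.

**Online Setting.** Comparing $b_i$ with $b_j$ costs $(\Delta_i+\Delta_j)/2$, and the regret $R_T$ is the total cost of $T$ comparisons. We write $\epsilon_*=\min_{k>1}\Delta_k$.

### 3.1. Modeling Assumptions

For known $\gamma,\lambda\ge1$, an instance satisfies the following for all $1<j<k$.

**Relaxed Stochastic Transitivity.** $\max\{\Delta_j,\epsilon_{j,k}\}\le\gamma\Delta_k$.

**Relaxed Triangle Inequality.** $\Delta_k\le\lambda(\Delta_j+\epsilon_{j,k})$.

Yue & Joachims (2011) take $\lambda=1$ and propose general $\lambda$ in their footnote 1. Our upper bounds use only these conditions, which involve $b_1$. Our hard instances satisfy the analogous conditions for every ordered triplet, so the results hold under either convention.

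## 4. Algorithm and Analysis

All proofs are in the appendix. The assumptions enter our upper bounds through two observations.

**Observation 1.** *If $\Delta_p\le\varepsilon/\max\{\gamma,2\lambda\}$ and $b_k$ is bad, then $\epsilon_{p,k}\ge\varepsilon/(2\lambda)$.*

**Observation 2.** *For nonempty $W\subseteq\mathcal B$, let $s_j=\frac1{|W|}\sum_{b_h\in W}\epsilon_{j,h}$ be the margin of $b_j$ against the mean bandit of $W$. Then $\sum_{b_j\in W}s_j=0$, $s_1\ge0$ and $s_j\le\gamma s_1$. If $\lambda=1$, then also $\Delta_j\le2\gamma s_1-s_j$.*

### 4.1. Lower Bound

Define
$$H=\frac K{\varepsilon^2}\left(\min\{\gamma^2+\lambda^2,\,M\}\log\frac1\delta+\lambda^2\log\Big(1+\frac M{\lambda^2}\Big)\right).$$

**Theorem 1.** *Let $K\ge12m$, $\varepsilon\le1/8$, $\delta\le1/100$ and $\gamma,\lambda\ge1$. Every algorithm that $(\varepsilon,\delta,m)$-screens under the assumptions of Section 3.1 makes $\Omega(H)$ comparisons in expectation on some instance. The constant is universal.*

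Two constructions give the bound. In the first, all bandits are tied, so almost all must be kept. But a hidden bandit could beat a few of them by $2\varepsilon$ and the rest by only $2\varepsilon/\gamma$, and the algorithm must rule this out.

In the second, half of the bandits are decoys that lose to the other half by $2\varepsilon/\lambda$. A hidden bandit could beat a few decoys by $2\varepsilon$. The algorithm must either search for that bandit or remove nearly all the decoys, and removing nearly all of them costs an extra logarithm.

### 4.2. Matching Upper Bound

Our algorithm first reduces the number of bad bandits with THIN (Algorithm 2), which needs neither assumption. In THIN, every bandit challenges random opponents and earns more challenges whenever it removes one. At most $K$ removals occur, so the total number of challenges is bounded. Meanwhile, $b_1$ is likely to stay in credit as long as many bad bandits remain. Each challenge (Algorithm 1) is staged, so that the expected cost of long challenges can be charged to removals.

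Below, an *empirical margin* is a fraction of wins minus $1/2$.

**Algorithm 1** CHALLENGE$(b,b',A)$

1. Let $J=\lceil\log_8A\rceil$ and $\theta_j=(1+2^{-j})\varepsilon/2$.
2. For $j=1,\dots,J$, make $\lceil24j4^j/\varepsilon^2\rceil$ new comparisons. Stop and fail if the empirical margin of $b$ in them is below $(\theta_{j-1}+\theta_j)/2$.
3. As stage $J+1$, make $\lceil8A/\varepsilon^2\rceil$ new comparisons. Succeed if the empirical margin of $b$ in them is at least $\varepsilon/4$.

**Algorithm 2** THIN$(r,\delta)$

1. Let $u=\lceil16K/r\rceil$ and $A=5u$.
2. A *pass* starts from $W=\mathcal B$. Each $b\in\mathcal B$ in turn, removed or not, receives $4u$ credits and repeats the following step until it has none.
   - Spend one credit and draw $b'$ uniformly from $\mathcal B$. If $b'\in W\setminus\{b\}$ and CHALLENGE$(b,b',A)$ succeeds, remove $b'$ from $W$ and gain $u$ credits.
3. Run $\lceil32\log(1/\delta)\rceil$ independent passes, cutting each off after $32C_1AK/\varepsilon^2$ comparisons. Here $C_1$ is the constant of Lemma 5.
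4. Return the bandits that survive more than half of the passes.

**Algorithm 3** SCREEN

1. If $\gamma^2+\lambda^2\ge M$, return THIN$(m,\delta)$.
2. Let $\delta'=\delta/4$, $r=K/\lambda^2$ and $W=$ THIN$(r,\delta')$.
3. Generate $\lceil32\log(1/\delta')\rceil$ independent *references* by Lemma 7, with $\eta=\varepsilon/\max\{\gamma,2\lambda\}$.
4. Give each $b\in W$ a total of $\lceil32\log(r/(m\delta'))\rceil$ trials. A trial draws one reference uniformly and compares it with $b$ $\lceil24\lambda^2/\varepsilon^2\rceil$ times. Bandit $b$ *loses* the trial if the empirical margin of the reference is at least $\varepsilon/(4\lambda)$.
5. Return the bandits of $W$ that lose at most half of their trials.

**Theorem 2.** *Under the conditions of Theorem 1, SCREEN $(\varepsilon,\delta,m)$-screens and always makes $\mathcal O(H)$ comparisons. The constant is universal.*

**Corollary 1.** *Let $K\ge12m$, $\varepsilon\le1/8$ and $\delta\le1/100$.*

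*(a) For $\lambda=m=1$, the optimal number of comparisons is $\Theta\big(K\varepsilon^{-2}(\min\{\gamma^2,K\}L+\log K)\big)$.*

*(b) If either assumption of Section 3.1 is dropped, it is $\Theta\big(K^2L/(m\varepsilon^2)\big)$, even if the other holds with parameter 1. The same rate holds if we assume only that some bandit beats all others.*

The two relaxations have different prices. For constant $\delta$ and $m=1$, any $\gamma\le\sqrt{\log K}$ costs only a constant factor, whereas $\lambda=\sqrt{\log K}$ costs a factor of order $\log K$.

## 5. Evaluating the Mean Bandit

A **sweep** of a working set $W$ lets each $b\in W$ lead one comparison against an independent uniform draw from $W$. A **mean-bandit algorithm** makes all its comparisons in sweeps, and may permanently remove bandits between sweeps. Its removals and its output may depend arbitrarily on the full history, including the identities of the opponents.

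This class formalizes the sampling principle of Beat-the-Mean. The original algorithm has a slightly different schedule, because it deletes and replenishes records, so it is not literally a member.

**Theorem 3.** *Let $\lambda=m=1$, $K\ge12$, $\varepsilon\le1/8$ and $\delta\le1/100$. Every mean-bandit algorithm that screens makes $\Omega(\min\{\gamma^4,K\}K\varepsilon^{-2}\log(1/\delta))$ comparisons in expectation on some instance. There is one that screens with $\mathcal O(\gamma^4K\varepsilon^{-2}\log(K/\delta))$ comparisons.*

**Theorem 4.** *Let $\lambda=1$ and $K\ge12$. Suppose a mean-bandit algorithm, given any $T\ge K$, has $\mathbf E[R_T]\le F\cdot(K/\epsilon_*)\log T$ on every instance, where $F$ depends only on $K$ and $\gamma$. Then $F=\Omega(\min\{\gamma^2,K\})$. There is one with $F=\mathcal O(\gamma^2)$, and it does not need the triangle inequality.*

The fourth power comes from using the relaxation twice. Suppose one bandit beats all others by $2\varepsilon/\gamma$, and consider any other bandit $b$. It could be bad, because its single entry against the apparent winner could be $2\varepsilon$. It could also be the best, with a margin of only $2\varepsilon/\gamma^2$ over the rest of the field. Comparing $b$ directly with the apparent winner would settle the matter, but sweeps rarely produce that pair.

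Algorithm 4 attains both upper bounds. It does not delete comparisons with removed bandits, and stores one tally per bandit.

**Algorithm 4** TALLY (input: nondecreasing radii $c_n\ge1$ and a limit $n^*$)

1. Set $W=\mathcal B$.
2. Start an *epoch*: set $\kappa=|W|$, $n=0$ and all $Y_i=0$.
3. Sweep $W$ and increment $n$. Add $1/2$ to $Y_i$ if $b_i$ won the comparison it led, and subtract $1/2$ otherwise.
4. Remove every $b_i$ with $\gamma(Y_i+c_n)<\max\{0,\max_{b_j\in W}Y_j-c_n\}$, sparing one bandit with the largest tally.
5. If $|W|=1$, return $W$. Otherwise, if $|W|\le\kappa/2$, go to Line 2. Otherwise, return $W$ if $n=n^*$, and go to Line 3 if not.

In the online setting, the last remaining bandit is compared with itself until time $T$.

## 6. Conclusion

We have determined, up to constants, the cost of keeping the best dueling bandit while discarding the bad ones. Relaxed transitivity and the triangle inequality are both needed to avoid a quadratic cost. For moderate $\gamma$, the exponents 6 and 7 of Beat-the-Mean can be lowered to 4 and 2 with sweeps against the mean bandit, and no further. With unrestricted comparisons, the screening exponent is 2.

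## A. Extended Analysis

*Proof of Observation 1.* The claim is immediate if $p=1$. Otherwise $p\ne k$, and $k<p$ would give $\Delta_k\le\gamma\Delta_p\le\varepsilon$. Hence $p<k$, and $\epsilon_{p,k}\ge\Delta_k/\lambda-\Delta_p\ge\varepsilon/(2\lambda)$. □

*Proof of Observation 2.* Skew-symmetry gives the zero sum, and $s_1$ is an average of gaps. If $j<h$, then both $\epsilon_{j,h}$ and $\Delta_j$ are at most $\gamma\Delta_h$. If $j\ge h$, then $\epsilon_{j,h}\le0$, and for $\lambda=1$ also $\Delta_j+\epsilon_{j,h}\le\Delta_h$. So in all cases $\epsilon_{j,h}\le\gamma\Delta_h$, and for $\lambda=1$ also $\Delta_j+\epsilon_{j,h}\le2\gamma\Delta_h$. Average over $b_h\in W$. □

### A.1. Lower Bound

Fix a screening algorithm that makes at most $N$ comparisons in expectation on every instance. Let $a=2\varepsilon\le1/4$ and $x=Na^2/K$. We use the same symbol for a preference matrix and for the law of a run on it. Unspecified entries are zero, apart from those fixed by skew-symmetry.

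A **tied instance** is a matrix together with an order that satisfies Section 3.1, except that we require only $\epsilon_{i,j}\ge0$ for $i<j$. One matrix may admit several such orders.

**Lemma 1.** *The bound $N$ and the screening guarantee hold on every tied instance with entries in $[-1/4,1/4]$.*

*Proof.* Add a small $\xi>0$ to every $\epsilon_{i,j}$ with $i<j$. This preserves both inequalities, gives an instance, and keeps bad bandits bad. Events determined by the first $n$ comparisons have probabilities continuous in $\xi$. So at $\xi=0$, the number of comparisons truncated at $n$ has mean at most $N$, and the probability of stopping by time $n$ with a wrong answer is at most $\delta$. Let $n\to\infty$. □

For matrices $P,Q$ with entries in $[-1/4,1/4]$, define
$$V(P,Q)=\sum_{\{b,b'\}}\mathbf E_P[n_{b,b'}]\big(\epsilon^P(b,b')-\epsilon^Q(b,b')\big)^2,$$
where $n_{b,b'}$ counts the comparisons of the pair.

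**Lemma 2.** *Draw two such matrices and an event $(P,Q,E)$ at random from a finite family. If $P(E)\ge p$ on average and $Q(E)\le q\le1$ on average, then the average $\bar V$ of $V(P,Q)$ satisfies*
$$p\log(1/q)-\log2\le6\bar V.\tag{1}$$
*In particular, $p\ge1/5$ and $q\le\delta\le1/100$ imply*
$$\bar V\ge L/150.\tag{2}$$

*Proof.* Let $\mathrm{kl}$ denote Bernoulli relative entropy. The change of measure inequality (Kaufmann et al., 2016, Lemma 1) bounds $\mathrm{kl}(P(E),Q(E))$ by the sum over pairs of $\mathbf E_P[n_{b,b'}]$ times the relative entropy of one comparison. For $|\alpha|,|\beta|\le1/4$,
$$\mathrm{kl}(\tfrac12+\alpha,\tfrac12+\beta)\le\frac{(\alpha-\beta)^2}{1/4-\beta^2}\le6(\alpha-\beta)^2.$$
Now average, using joint convexity and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. For (2), note that $L/5-\log2\ge L/25$ when $L\ge\log100$. □

Below, $D$ is a set of $\lfloor K/2\rfloor$ bandits and $G=\mathcal B\setminus D$. Both have at least $K/3$ elements.

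**Lemma 3.** $x=\Omega(\min\{\gamma^2,M\}L)$.

*Proof.* Let $P$ be the zero matrix. Any bandit can be ordered first, so by Lemma 1 each is missing from $S$ with probability at most $\delta$.

Draw $w\in G$ and $B\subseteq D$ with $|B|=2m$, uniformly and independently. In $Q$, let $w$ beat the members of $B$ by $a$ and all others by $a/\gamma$. Order $w$ first, then $B$, then the rest. After $w$, the gaps are nonincreasing and lie in $[a/\gamma,a]$, so $Q$ is a tied instance even for $\lambda=1$.

Let $E=\{|S\cap B|\ge m\}$. Then $Q(E)\le\delta$, and Markov's inequality for $|B\setminus S|$ gives $P(E)\ge1-2\delta$. A fixed pair contains $w$ with probability at most $6/K$, and joins $w$ to $B$ with probability at most $18m/K^2$. Thus (2) gives $L/150\le x(6/\gamma^2+18/M)$. □

For a set $U$, let $P_U$ be the matrix in which every bandit outside $U$ beats every bandit in $U$ by $a/\lambda$. This is a tied instance, and any bandit outside $U$ can be ordered first.

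**Lemma 4.** *Let $r=m(1+450x/L)$. For every $D$, we have $P_D(|S\cap D|<r)\ge1/2$.*

*Proof.* Suppose not. Draw $w\in G$ uniformly, and put each member of $D$ in $B$ independently with probability $m/r$. Obtain $Q$ from $P_D$ by raising $\epsilon(w,b)$ to $a$ for all $b\in B$.

Use the order $w$, $G\setminus\{w\}$, $D\setminus B$, $B$. Above the diagonal, entries are nondecreasing along rows and nonincreasing down columns, so transitivity holds with $\gamma=1$. If the outer entry of an ordered triplet is nonzero, then one of its two consecutive pairs crosses from $G$ to $D$ and has entry at least $a/\lambda$. So the triangle inequality holds with parameter $\lambda$, and $Q$ is a tied instance.

Let $E=\{|S\cap B|\ge m\}$. All of $B$ is bad in $Q$, so $Q(E)\le\delta$. Under $P_D$, the set $S$ is independent of $B$. Given any $S$ with $|S\cap D|\ge r$, the count $|S\cap B|$ is binomial with mean at least $m$. A binomial reaches the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So $P_D(E)\ge1/4$ on average.

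A fixed pair is changed with probability at most $3m/(Kr)$. Hence $\bar V\le3xm/r<L/150$, contradicting (2). □

*Proof of Theorem 1.* By Lemma 3, it suffices to show that
$$\min\{\lambda^2,M\}L+\lambda^2\log(1+M/\lambda^2)=\mathcal O(x).\tag{3}$$
Take $r$ from Lemma 4. If $r>K/6$, then $m\le K/12$ gives $x>ML/5400$. This implies (3), whose left side is at most $ML+M$. So assume $r\le K/6$, and put $y=x/\lambda^2$.

*Removing decoys safely.* Draw $d\in D$ uniformly, and take $P=P_D$, $Q=P_{D\setminus\{d\}}$ and $E=\{d\notin S\}$. Since $r\le|D|/2$, Lemma 4 gives $P(E)\ge1/4$ on average. Since $d$ can be ordered first in $Q$, we have $Q(E)\le\delta$. Only pairs containing $d$ change, each by $a/\lambda$, so $\bar V\le6y$. By (2),
$$y\ge L/900.\tag{4}$$

*Removing nearly all decoys.* Now draw $D$ uniformly, and then $g\in G$ uniformly. Let $D'=D\cup\{g\}$, and take $P=P_D$, $Q=P_{D'}$ and
$$E=\{g\in S,\ |S\cap D'|<r+1\}.$$
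Since $g$ can be ordered first in $P$, Lemma 4 gives $P(E)\ge1/2-\delta\ge1/4$. Given $D'$, the bandit $g$ is uniform on $D'$, and $Q$ does not depend on it. So on average $Q(E)\le(r+1)/|D'|\le4r/K$. Again $\bar V\le6y$, and (1) gives
$$\log\frac K{4r}\le4\log2+144y.$$
Also $r\le m\lambda^2(1+100y)$, because $L\ge\log100$. Therefore $\log(M/\lambda^2)\le6\log2+244y$, and so $\log(1+M/\lambda^2)\le7\log2+244y$. By (4), this is $\mathcal O(y)$. Together with (4), this proves (3). □

### A.2. Matching Upper Bound

**Lemma 5.** *Let $A\ge2$ and $\mu=\epsilon(b,b')$, and let $\pi$ be the probability that CHALLENGE$(b,b',A)$ succeeds. If $\mu\le0$, then $\pi\le e^{-A}$. If $\mu\ge\varepsilon$, then $\pi\ge1/2$. For every $\mu$, the expected number of comparisons is at most $C_1(1+A\pi)/\varepsilon^2$, where $C_1$ is universal.*

*Proof.* The threshold of stage $j\le J$ is at distance $2^{-j-2}\varepsilon$ from both $\theta_{j-1}$ and $\theta_j$. By Hoeffding's inequality, the stage passes with probability at most $e^{-3j}\le16^{-j}$ if $\mu\le\theta_j$. It fails with probability at most $16^{-j}$ if $\mu\ge\theta_{j-1}$. Likewise, stage $J+1$ passes with probability at most $e^{-A}$ if $\mu\le0$, and fails with probability at most $e^{-A}$ if $\mu\ge\varepsilon/2$. This gives the first claim.

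Stage $j\le J+1$ costs $\mathcal O(8^j/\varepsilon^2)$, and all stages together cost $\mathcal O(A/\varepsilon^2)$. Let $j_0$ be the least $j\in\{0,\dots,J\}$ with $\mu\ge\theta_j$, or $J+1$ if there is none. A stage $j\le j_0$ is reached with probability at most $16^{-(j-1)}$, so these stages cost $\mathcal O(1/\varepsilon^2)$ in expectation.

If $j_0\le J$, then a challenge that reaches stage $j_0+1$ succeeds with probability at least $1-1/15-e^{-A}\ge1/2$. The later stages are thus reached with probability at most $2\pi$, which proves the cost bound. The case $j_0=0$ gives the second claim. □

**Lemma 6.** *Assume only that $b_1$ beats all other bandits. Let $0<r\le K$ and $\delta\le1/2$. THIN$(r,\delta)$ makes $\mathcal O(K^2\log(1/\delta)/(r\varepsilon^2))$ comparisons. With probability at least $1-\delta$, its output contains $b_1$ and fewer than $r$ bad bandits.*

*Proof.* Consider one pass without the cutoff. It has at most $K$ removals, and hence at most $5uK=AK$ steps. There are three ways for it to go wrong.

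(a) *It exceeds the cutoff.* Summing Lemma 5 over the steps, its expected cost is at most $C_1(AK+A\,\mathbf E[\text{removals}])/\varepsilon^2\le2C_1AK/\varepsilon^2$. So this has probability at most $1/16$.

(b) *It removes $b_1$.* Each step does so with probability at most $e^{-A}/K$. The total is at most $Ae^{-A}<0.001$, since $A\ge80$.

(c) *It leaves at least $r/4$ bad bandits.* Consider the turn of $b_1$, and let $h_t$ be the number of removals in its first $t$ steps. While $r/4$ or more bad bandits remain, a step makes a removal with conditional probability at least $r/(8K)\ge2/u$. Therefore $Z_t=2^{-h_t}e^{t/u}$ is a supermartingale, when stopped at the end of the turn or once fewer than $r/4$ bad bandits remain. In case (c), it runs until the credit is exhausted. Then $t=u(4+h_t)$, so $Z_t\ge e^4$. This has probability at most $e^{-4}$.

A pass thus goes wrong with probability less than $1/8$. Let $\ell$ be the number of passes. By Hoeffding's inequality, at most $\ell/4$ go wrong, except with probability $e^{-\ell/32}\le\delta$. On that event $b_1$ is returned, and every returned bad bandit survives more than $\ell/4$ of the remaining passes. Those passes have fewer than $\ell r/4$ bad survivors in total, so fewer than $r$ bad bandits are returned. □

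The next lemma uses a known result (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021). There is a $K$-armed bandit algorithm whose expected reward over $n$ rounds is at least that of any fixed arm minus $C_0\sqrt{Kn}$, for a universal $C_0$. The reward vectors lie in $[0,1]^K$ and may depend on the past, but not on the current draw.

**Lemma 7.** *For $0<\eta\le1$, with $\mathcal O(K/\eta^2)$ comparisons one can produce a bandit whose gap is at most $\eta$ with probability at least $7/8$.*

*Proof.* Run that algorithm for $n=\lceil64C_0^2K/\eta^2\rceil$ rounds. In each round, draw an opponent independently from the algorithm's own current distribution, and give reward 1 for beating it. By symmetry, the algorithm's expected reward is $1/2$. The expected reward of $b_1$ is $1/2$ plus the opponent's expected gap. So the opponent of a uniformly random round has expected gap at most $C_0\sqrt{K/n}\le\eta/8$. Return it and apply Markov's inequality. □

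*Proof of Theorem 2.* If $\gamma^2+\lambda^2\ge M$, apply Lemma 6. Otherwise $r=K/\lambda^2>m$. Except with probability $\delta'$, the set $W$ contains $b_1$ and fewer than $r$ bad bandits. Except with probability $\delta'$, at least three quarters of the references have gap at most $\eta$, by Lemma 7 and Hoeffding's inequality. Condition on both events.

By Hoeffding's inequality, $b_1$ loses a trial with probability at most $e^{-3}<1/8$. Using also Observation 1, a bad bandit loses a trial with probability at least $\frac34\cdot\frac78>\frac58$. The trials are conditionally independent, so each of these bandits is misclassified with probability at most $m\delta'/r$. Hence $b_1$ is lost with probability at most $\delta'$. By Markov's inequality, $m$ or more bad bandits survive with probability at most $\delta'$. The total failure probability is at most $4\delta'=\delta$.

Up to a factor $\mathcal O(K/\varepsilon^2)$, Lines 2, 3 and 4 cost $\lambda^2L$, $(\gamma^2+\lambda^2)L$ and $\lambda^2(L+\log(M/\lambda^2))$, respectively. The sum is $\mathcal O(H)$. □

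*Proof of Corollary 1.* Part (a) follows by substitution. For (b), apply Theorem 1 with $(\gamma,\lambda)=(\sqrt M,1)$ or $(1,\sqrt M)$, and Lemma 6 with $r=m$. □

### A.3. Mean-Bandit Algorithms

Fix a bandit $v$ and a margin $\alpha>0$. For each $b\ne v$, we use three matrices.

- In $X$, the bandit $v$ beats all others by $\alpha$.
- $X_b^{\rm bad}$ equals $X$, except that $\epsilon(v,b)=\gamma\alpha$. The order is $v$, $b$, then the rest.
- $X_b^{\rm best}$ equals $X$, except that $b$ beats $v$ by $\alpha$ and all others by $\alpha/\gamma$. The order is $b$, $v$, then the rest.

The first two are tied instances with $\lambda=1$, as in Lemma 3. So is the third: the only new kind of triplet is $(b,v,h)$, whose consecutive entries are $\alpha,\alpha$ and whose outer entry is $\alpha/\gamma$.

Call the sweeps that start with $|W|>K/2$ the **opening**, and let $\sigma$ be their number. Call $b$ **early** if, at the end of the opening, it has been removed or the algorithm has stopped. At least $K/2$ bandits are early, so a uniform $b\ne v$ is early with probability at least $(K/2-1)/(K-1)\ge5/11$.

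The events we use all imply that $b$ is early. We may therefore apply Lemma 2 to the run that is halted at the end of the opening unless $b$ is early. In that run, $b$ is compared only during the opening. In conditional expectation, an opening sweep uses $b$ at most twice, and uses the pair $\{b,v\}$ at most $4/K$ times. Hence
$$V(X,X_b^{\rm bad})\le\frac{4\gamma^2\alpha^2}K\,\mathbf E_X[\sigma],\qquad V(X,X_b^{\rm best})\le\Big(\frac{16\alpha^2}K+\frac{2\alpha^2}{\gamma^2}\Big)\mathbf E_X[\sigma].\tag{5}$$

For the upper bounds, let $\bar Y_i$ be the sum of the margins $s_i$ over the sweeps of the current epoch in which $b_i$ took part. Then $Y_i-\bar Y_i$ is a martingale whose increments lie in predictable intervals of length 1. Call a run of TALLY **accurate** if $|Y_i-\bar Y_i|\le c_n$ for every participant after every sweep. The values of $\kappa$ sum to at most $2K$, so at most $2K$ such martingales are involved.

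**Lemma 8.** *In an accurate run, $b_1$ is never removed. If more than $\kappa/2$ bandits survive sweep $n$ of an epoch, then $\bar Y_1\le7\gamma c_n$, and $\bar Y_j\ge-2c_n$ for every survivor $b_j$. The triangle inequality is not needed.*

*Proof.* Write $c=c_n$. While $b_1$ is active, Observation 2 gives, for every active $b_j$,
$$\gamma(Y_1+c)\ge\gamma\bar Y_1\ge\max\{0,\bar Y_j\}\ge\max\{0,Y_j-c\}.$$
So $b_1$ passes the test in Line 4, and so does the bandit with the largest tally.

Let $z=\max\{0,Y_1-c\}$. Every survivor passed the test, so it has $\bar Y_j\ge z/\gamma-2c$. A bandit removed in this epoch had $\bar Y_j\ge-2c$ before its last sweep, so its final value is at least $-2c-1/2$. The margins in each sweep sum to zero, so the $\kappa$ values $\bar Y_j$ do too. Thus
$$0\ge\frac\kappa2\cdot\frac z\gamma-\kappa\Big(2c+\frac12\Big).$$
This gives $z\le5\gamma c$, and $\bar Y_1\le z+2c\le7\gamma c$. □

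*Proof of Theorem 3.* For the lower bound, take $\alpha=a/\gamma$ and draw $b\ne v$ uniformly. Under $X$, one of the events $\{b\text{ early},\,b\in S\}$ and $\{b\text{ early},\,b\notin S\}$ has average probability at least $5/22>1/5$. The first has probability at most $\delta$ under $X_b^{\rm bad}$, and the second has probability at most $\delta$ under $X_b^{\rm best}$. Since $\mathbf E_X[\sigma]\le2N/K$, in either case (2) and (5) give
$$L/150\le x\,(32/K+4/\gamma^4),$$
which is the claimed bound.

For the upper bound, let $\Lambda=\log(4K/\delta)$, $n^*=\lceil256\gamma^4\Lambda/\varepsilon^2\rceil$ and $c_n=c=\sqrt{n^*\Lambda}$ for all $n$. TALLY makes at most $2Kn^*$ comparisons. By the maximal Azuma–Hoeffding inequality, the run is accurate except with probability $4Ke^{-2\Lambda}\le\delta$.

An accurate run keeps $b_1$. It either returns $\{b_1\}$, or stops at $n=n^*$ with more than $\kappa/2$ survivors. In the latter case, Observation 2 and Lemma 8 give, for every survivor $b_j$,
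$$n^*\Delta_j\le2\gamma\bar Y_1-\bar Y_j\le16\gamma^2c\le n^*\varepsilon.\qquad\square$$

*Proof of Theorem 4.* For the lower bound, take $\alpha=1/4$. For fixed $T$, the assumed regret bound extends by continuity to $X$ and $X_b^{\rm best}$, where $\epsilon_*$ equals $\alpha$ and $\alpha/\gamma$, respectively. Under $X$, a complete opening sweep costs at least $(|W|-1)\alpha/2\ge K\alpha/6$. Hence
$$\mathbf E_X[\sigma]\le1+6F\alpha^{-2}\log T.$$
By Markov's inequality, the opening ends by time $T/2$ with probability tending to 1 as $T\to\infty$.

Let $E$ be the event that the opening ends by time $T/2$ with $b$ removed. For uniform $b\ne v$ and large $T$, we have $X(E)\ge2/5$ on average. Under $X_b^{\rm best}$, the event $E$ forces regret at least $\alpha T/(2\gamma)$. So for large $T$,
$$X_b^{\rm best}(E)\le\frac{2\gamma^2FK\log T}{\alpha^2T}\le T^{-1/2}.$$
By (1) and (5),
$$\tfrac15\log T-\log2\le6\Big(\frac{16}K+\frac2{\gamma^2}\Big)(\alpha^2+6F\log T).$$
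Dividing by $\log T$ and letting $T\to\infty$ gives $F\ge\min\{\gamma^2,K\}/3240$.

For the upper bound, let $\Lambda=\log(2T^2)$, $c_n=\sqrt{n\Lambda}$ and $n^*=\infty$. By the Azuma–Hoeffding inequality and a union bound, the run is accurate except with probability $4KTe^{-2\Lambda}\le T^{-2}$. The conditional expected regret of a sweep is $|W|s_1$, so it suffices to bound the expected sum of these quantities. Inaccurate runs contribute $\mathcal O(1)$.

In an accurate run, $s_1\ge\epsilon_*/2$ while $|W|\ge2$. If an epoch continues after sweep $n$, Lemma 8 gives
$$n\epsilon_*/2\le\bar Y_1\le7\gamma\sqrt{n\Lambda},$$
so $\bar Y_1\le98\gamma^2\Lambda/\epsilon_*$. The last sweep of the epoch adds at most $1/2$. The epoch therefore contributes at most $\kappa(98\gamma^2\Lambda/\epsilon_*+1/2)$. The values of $\kappa$ sum to at most $2K$, and no regret accrues once $W=\{b_1\}$. Hence $\mathbf E[R_T]=\mathcal O(\gamma^2(K/\epsilon_*)\log T)$. □

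## References

Ailon, N., Karnin, Z., and Joachims, T. Reducing dueling bandits to cardinal bandits. In *ICML*, 2014.

Assadi, S. and Wang, C. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *STOC*, 2020.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Deb, R., Saha, A., Ghai, U., Singh, K., and Banerjee, A. Replicable dueling bandits. arXiv:2610.20908, 2026.

Desu, M. M. A selection problem. *Annals of Mathematical Statistics*, 41, 1970.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Falahatgar, M., Orlitsky, A., Pichapati, V., and Suresh, A. T. Maximum selection and ranking under noisy comparisons. arXiv:1705.05366, 2017a.

Falahatgar, M., Hao, Y., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. Maxing and ranking with few assumptions. In *NeurIPS*, 2017b.

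Falahatgar, M., Jain, A., Orlitsky, A., Pichapati, V., and Ravindrakumar, V. The limits of maxing, ranking, and preference learning. In *ICML*, 2018.

Gupta, S. S. On some multiple decision (selection and ranking) rules. *Technometrics*, 7, 1965.

Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Maiti, A., Boczar, R., Jamieson, K., and Ratliff, L. J. Near-optimal pure exploration in matrix games: A generalization of stochastic bandits & dueling bandits. In *AISTATS*, 2024.

Mason, B., Jain, L., Tripathy, A., and Nowak, R. Finding all ε-good arms in stochastic bandits. In *NeurIPS*, 2020.

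Saad, E. M., Thuot, V., and Verzelen, N. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

Saha, A. and Gaillard, P. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.

Yue, Y. and Joachims, T. Beat the mean bandit. In *ICML*, 2011.

Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.
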